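# Iterative Structure Learning Is Quasi-Polynomial Until the Last Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Bayesian network over $N$ variables takes $2^{\Omega(N)}$ conditional independence (CI) tests in the worst case. Iterative strategies build the structure one variable at a time, which raises two questions: at what stage is the exponential cost unavoidable, and can a good variable ordering postpone it? We show that the cost belongs to the last variables. For every network, however dense, and a random ordering, the exact structure over each of the first $(1-\delta)N$ prefixes can be learned with high probability using $N^{O(\delta^{-1}\log N)}$ tests. The tests may involve variables that have not yet been inserted. With arbitrarily many hidden variables, $N^{O(\delta^{-2}\log N)}$ tests suffice. Both exponents are optimal up to constant factors. Without hidden variables and for fixed $\delta$, we also determine the leading constant and prove that no adaptively chosen ordering improves it. For example, learning the structure over half of the variables takes $N^{(1+o(1))\log_2N}$ tests, even if the learner chooses the half.

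## 1 INTRODUCTION

A Bayesian network encodes the conditional independencies of a distribution in a directed acyclic graph (DAG). When only some of the variables are considered, their independencies are encoded by a maximal ancestral graph (MAG). Its equivalence class is represented by a partial ancestral graph (PAG), which determines every CI relation among these variables and records causal relations that hold in the whole network (Richardson & Spirtes, 2002; Zhang, 2008).

Constraint-based algorithms recover these structures from CI tests, and their guarantees depend on sparsity. The bounds for PC (Spirtes et al., 2000) and FCI+ (Claassen et al., 2013) are exponential in the maximum degree. Those for recursive methods are exponential in the in-degree or its analogue for MAGs (Mokhtarian et al., 2021; Akbari et al., 2021). Franquesa Monés et al. (2026) use $N^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Some such parameter is necessary, since dense graphs require $2^{\Omega(N)}$ tests (Zhang et al., 2024). Methods that are efficient on all graphs return a coarser object, such as a graph over clusters of variables (Shiragur et al., 2024) or a summary of the low-order independencies (Spirtes, 2001; Kocaoglu, 2023).

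Kalantari et al. (2025) proposed to learn a network iteratively, by inserting the variables in random order and updating the structure after each insertion. They observed that the cost depends on the ordering and left its optimization open. The difficulty is that the variables not yet inserted act as hidden variables, so the intermediate structures can be dense and need not be DAGs. We know of no earlier subexponential guarantee for learning the exact structure over even a fixed fraction of the variables of an arbitrary network.

We determine the worst-case cost of the iterative strategy up to its last $\delta N$ insertions (Table 1). For every fixed $\delta>0$ it is quasi-polynomial, with no assumption on degrees, cliques, separating sets or hidden variables. Without hidden variables, a random ordering is asymptotically optimal among all orderings, including adaptive ones.

Table 1: Worst-case number of CI tests for the first $(1-\delta)N$ variables, for $N^{-1/3}\le\delta\le1/2$

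| Network | Ordering | Number of CI tests | Theorems |
|---|---|---|---|
| No hidden variables | random or adaptive | $N^{\Theta(\delta^{-1}\log N)}$ | 1, 3 |
| No hidden variables, fixed $\delta$ | random or adaptive | $N^{(1+o(1))\log_{1/(1-\delta)}N}$ | 1, 3 |
| Arbitrary hidden variables | random | $N^{\Theta(\delta^{-2}\log N)}$ | 2, 4 |

The reason is that an independence that is hard to find is also fragile. We give deterministic searches such that every pair they fail to separate becomes inseparable, with high probability, once a random $\delta$-fraction of the variables is left out. With hidden variables, the proof turns a failed search into a highly connected graph and applies the vertex-sampling theorem of Censor-Hillel et al. (2017).

The same result covers variables that arrive over time and cannot be tested before they arrive. In that case the exact structure can be maintained with a lag of a $\delta$-fraction of the arrivals.

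## 2 BACKGROUND

Let $\mathcal G$ be a DAG over $\mathcal X\cup\mathcal H$, where $\mathcal X$ consists of $N\ge2$ observed variables and $\mathcal H$ is any finite set of hidden variables. We assume that $\mathcal G$ is a P-map for the joint distribution, that is, conditional independence coincides with d-separation. A CI test reports exactly whether $x\perp y\mid Z$, for distinct $x,y\in\mathcal X$ and $Z\subseteq\mathcal X$. By convention, $x$ and $y$ are deleted from $Z$ in this notation. If the independence holds, $Z$ *separates* $x$ and $y$.

Let $\mathrm{An}(U)$ be the set of ancestors of $U$, including $U$, and let $\mathrm{an}(U)=\mathrm{An}(U)\cap\mathcal X$. The *moral graph* $\mathcal G^m(U)$ is the undirected graph on $\mathrm{An}(U)$ in which two nodes are adjacent if they are adjacent in $\mathcal G$ or have a common child in $\mathrm{An}(U)$. It depends only on $\mathrm{An}(U)$ and grows with this set.

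**Lemma 1** (Lauritzen et al., 1990). *We have $x\perp y\mid Z$ if and only if every $x$–$y$ path in $\mathcal G^m(Z\cup\{x,y\})$ has an inner node in $Z$.*

**Definition 1 (linked pair).** For $L\subseteq\mathcal X$, a pair $\{x,y\}\subseteq\mathcal X$ is *$L$-linked* if $\mathcal G^m(x,y)$ has an $x$–$y$ path whose inner nodes all lie in $\mathcal H\cup L$. The nodes $x,y$ may themselves belong to $L$.

The following consequences are standard (see Tian et al., 1998).

**Lemma 2.**

1. *If $x\perp y\mid Z$ and $Z\subseteq Z'\subseteq\mathrm{an}(Z\cup\{x,y\})$, then $x\perp y\mid Z'$.*
2. *The pair $\{x,y\}$ is $L$-linked if and only if no subset of $\mathcal X\setminus L$ separates it.*
3. *If $Z$ separates $x,y$ and no set $Z\setminus\{z\}$ with $z\in Z$ does, then $Z\subseteq\mathrm{an}(x,y)\setminus\{x,y\}$.*

*Proof.* (1) Both tests use the same moral graph.

(2) A linking path lies in $\mathcal G^m(Z\cup\{x,y\})$ for every $Z$. If there is no linking path, then $\mathrm{an}(x,y)\setminus L$ separates the pair.

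(3) By our convention, $x,y\notin Z$. Suppose $Z\setminus\mathrm{an}(x,y)$ is nonempty, and let $z$ be its last node in a topological order. The moral graph of $(Z\setminus\{z\})\cup\{x,y\}$ is a subgraph of the original one and does not contain $z$. Hence $Z\setminus\{z\}$ separates $x,y$, a contradiction. $\square$

For $U\subseteq\mathcal X$, the MAG $\mathcal M(U)$ has an edge between $a,b\in U$ if no subset of $U$ separates them. This edge has an arrowhead at $b$ exactly when $b\notin\mathrm{An}(a)$. We also use the undirected graph $\Gamma(U)$ on $U$, in which $a,b$ are adjacent if $a\not\perp b\mid U$. By Lemma 1, this means that $\mathcal G^m(U)$ has an $a$–$b$ path with no inner node in $U$.

**Lemma 3** (Richardson & Spirtes, 2002; Zhang, 2008).

1. *The m-separations of $\mathcal M(U)$ are exactly the CI relations on $U$. In particular, $a,b$ are adjacent in $\Gamma(U)$ if and only if $\mathcal M(U)$ has an $a$–$b$ path whose inner nodes are all colliders.*
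2. *Given the adjacencies of $\mathcal M(U)$ and a separating subset of $U$ for each non-adjacent pair, the FCI orientation rules produce the PAG of $U$ without further tests.*

We need only the following weak form of the vertex-sampling theorem.

**Lemma 4** (Censor-Hillel et al., 2017). *There is a constant $\beta$ with the following property. Sample each node of a $k$-vertex-connected graph on $n$ nodes independently with probability $p$. If $p^2k\ge\beta\ln n$, the sampled nodes induce a connected graph with probability at least $1/2$.*

## 3 ITERATIVE LEARNING

**Problem 1.** *Given $0<\delta<1$, an ordering $X_1,\dots,X_N$ of $\mathcal X$, and CI tests over $\mathcal X$, find the PAG of $\{X_1,\dots,X_t\}$ for every $t\le(1-\delta)N$.*

As in the iterative strategy of Kalantari et al. (2025), the input is the distribution over all of $\mathcal X$. Section 3.3 treats the case in which it is not yet available.

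The required separating sets can be large. Suppose $\mathcal G$ consists of $\Theta(N/\log N)$ internally disjoint directed paths from $x$ to $y$, each with $\lceil3\log_2N\rceil$ inner nodes. With high probability, a random half of the variables meets every path. If it also contains $x$ and $y$, these nodes are separable within that half, but only by sets of size $\Omega(N/\log N)$. Thus Problem 1 cannot be solved by stopping PC or FCI at small conditioning sets.

Our algorithms keep a *record* of some pairs $\{a,b\}\subseteq\mathcal X$, each with one separating set
$$\mathrm{Sep}(a,b)\subseteq\mathrm{an}(a,b)\setminus\{a,b\}.$$
These pairs are *settled*, and all other pairs are *open*. To *settle* a pair from a separating set, we delete single nodes from the set for as long as it remains separating, and store the result. This takes $O(N^2)$ tests and is valid by Lemma 2(3). A record is *$L$-complete* if every open pair is $L$-linked. This property is preserved when $L$ grows.

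**Definition 2 (core).** A set $U\subseteq\mathcal X$ is *closed* if $\mathrm{Sep}(a,b)\subseteq U$ for every settled pair $\{a,b\}\subseteq U$. A node is *supported in $U$* if it belongs to $\mathrm{Sep}(a,b)$ for some settled pair $\{a,b\}\subseteq U$. For $W\subseteq\mathcal X$, start from $\mathcal X$ and repeatedly delete a node outside $W$ that is unsupported in the current set. The set that remains is $\mathrm{Core}(W)$.

Deleting an unsupported node preserves closedness, and every set $\mathrm{an}(W)$ is closed. The smallest closed superset of $W$ is the *hierarchy* of Claassen et al. (2013). The core is a greatest fixed point instead, so it also retains groups of nodes that support one another.

**Lemma 5.** *The set $\mathrm{Core}(W)$ is closed and satisfies $W\subseteq\mathrm{Core}(W)\subseteq\mathrm{an}(W)$. It contains every set $U$ such that all nodes of $U\setminus W$ are supported in $U$. It is increasing in $W$, and the deletion process ends at $\mathrm{Core}(W)$ from any starting set that contains it.*

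*Proof.* If $U$ is as stated, none of its nodes can be the first node of $U$ to be deleted. The final set of any deletion process is itself such a set. These two facts show that the core is well defined and give all claims except the inclusion in $\mathrm{an}(W)$; closedness is inherited from $\mathcal X$.

Suppose the inclusion fails, and let $u$ be the last node of $\mathrm{Core}(W)\setminus\mathrm{an}(W)$ in a topological order. Since $u$ is supported, it is a proper ancestor of some $a\in\mathrm{Core}(W)$. Then $a\notin\mathrm{an}(W)$ and $a$ comes after $u$, a contradiction. $\square$

**Lemma 6.** *Suppose every pair adjacent in $\mathcal M(U)$ is $L$-linked. If $a,b$ are adjacent in $\Gamma(U)$, then $\mathcal G^m(U)$ has an $a$–$b$ path with all inner nodes in $\mathcal H\cup L$.*

*Proof.* Take a path $a=u_0,\dots,u_k=b$ in $\mathcal M(U)$ whose inner nodes are colliders. For each $i$, take a linking path $\pi_i$ from $u_{i-1}$ to $u_i$ in $\mathcal G^m(u_{i-1},u_i)\subseteq\mathcal G^m(U)$, and concatenate these paths.

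Let $0<i<k$. Since $u_i$ is not an ancestor of $u_{i-1}$, it has no child in $\mathrm{An}(u_{i-1},u_i)$. Its neighbor on $\pi_i$ is therefore one of its parents. The same holds on $\pi_{i+1}$. These two parents are equal or adjacent in $\mathcal G^m(U)$, so the walk can skip the junction $u_i$.

Two junctions are never consecutive on the walk, since neither is a parent of the other. Hence all junctions can be skipped, and the resulting walk contains the required path. $\square$

---

**Algorithm 1:** The Iterative Learner

**Input:** A record, an ordering $X_1,\dots,X_N$, and $\delta$

1. **for** $t\le(1-\delta)N$, with $O=\{X_1,\dots,X_t\}$
2. &emsp;Connect $x,y\in O$ unless $x\perp y\mid\mathrm{Core}(x,y)\cap O$.
3. &emsp;Orient the graph by the FCI rules, using these separating sets, and output it.

---

**Proposition 1.** *Let $L$ be the set of the last $\lceil\delta N\rceil$ variables. If the record is $L$-complete, Algorithm 1 solves Problem 1 with at most $N^3$ tests.*

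*Proof.* Let $U=\mathrm{Core}(x,y)$, so that $\mathcal G^m(U)=\mathcal G^m(x,y)$. Suppose $x\not\perp y\mid U\cap O$. We must show that no subset of $O$ separates $x,y$.

By Lemma 1, $\mathcal G^m(x,y)$ has an $x$–$y$ path with no inner node in $U\cap O$. Successive nodes of $U$ on this path are adjacent in $\Gamma(U)$. Since $U$ is closed, every pair adjacent in $\mathcal M(U)$ is open, and hence $L$-linked. Applying Lemma 6 to each segment gives a walk with inner nodes in $\mathcal H\cup L\cup(U\setminus O)$. This set is disjoint from $O$, so Lemma 2(2) applies. $\square$

It remains to build a record that is $L$-complete for most $L$. The two constructions below are deterministic and do not look at the ordering.

### 3.1 APPROACH WITHOUT HIDDEN VARIABLES

Let $\mathcal H=\emptyset$. If adding $y$ to $\mathrm{Sep}(x,w)$ destroys the independence, then $w$ is not a descendant of $y$, by Lemma 2(1). Algorithm 2 uses this known rule (Claassen & Heskes, 2011; Shiragur et al., 2024) to collect non-descendants of $y$, and then guesses at most $r$ missing parents.

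---

**Algorithm 2:** Building a Record Without Hidden Variables

**Input:** CI tests over $\mathcal X$ and an integer $r\ge1$

1. Start with all pairs open.
2. **repeat**
3. &emsp;For each $y$, let $Z_y$ be the set of nodes $w$ such that $x\not\perp w\mid\mathrm{Sep}(x,w)\cup\{y\}$ for some settled pair $\{x,w\}$ not containing $y$.
4. &emsp;**for** each ordered open pair $(x,y)$
5. &emsp;&emsp;Test $x\perp y\mid\mathrm{Sep}(x,w)$ for every settled pair $\{x,w\}$.
6. &emsp;&emsp;Test $x\perp y\mid Z_y\cup W$ for every $W\subseteq\mathcal X$ with $|W|\le r$.
7. &emsp;&emsp;If an independence is found, settle $\{x,y\}$.
8. **until** a full pass settles no pair

---

**Lemma 7.** *At termination, let $P_y=\mathrm{Pa}_y\setminus Z_y$, where $\mathrm{Pa}_y$ is the parent set of $y$. Suppose $\{x,y\}$ is open, $x$ and $y$ are non-adjacent in $\mathcal G$, and $x$ is not a descendant of $y$. Then $|P_y|>r$, and $\{x,w\}$ is open for every $w\in P_y$.*

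*Proof.* The set $Z_y\cup P_y$ consists of non-descendants of $y$ and contains all its parents. It therefore separates $x$ and $y$. Since line 6 found no independence, $|P_y|>r$.

Suppose $w\in P_y$ and $\{x,w\}$ is settled with separating set $S$. Then $y\notin\mathrm{An}(S\cup\{x\})$, because $S\subseteq\mathrm{an}(x,w)$. By line 5, there is a trail from $x$ to $y$ that is active given $S$. Its last edge points into $y$, since otherwise $y$ would be an ancestor of $x$ or of $S$. The trail avoids $w$, since $x\perp w\mid S$. Appending $y\leftarrow w$ gives a trail that is active given $S\cup\{y\}$. Thus $w\in Z_y$, a contradiction. $\square$

**Theorem 1.** *Let $\mathcal H=\emptyset$, $0<\eta<1$, $\lambda=\ln\frac1{1-\delta}$ and $r=\lceil\lambda^{-1}\ln(N/\eta)\rceil$. For every DAG and a uniformly random ordering, Algorithm 2 followed by Algorithm 1 solves Problem 1 with probability at least $1-\eta$, using $O(N^{r+4})$ tests.*

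*Proof.* There are at most $N^2$ passes. Each uses $O(N^{r+2})$ tests, apart from settling, which uses $O(N^4)$ in total.

The set $L$ of the last $\lceil\delta N\rceil$ variables misses a fixed set of more than $r$ nodes with probability at most $(1-\delta)^r\le\eta/N$. So, with probability at least $1-\eta$, it meets every $P_y$ of size greater than $r$. Assume this event.

Fix a topological order. We show that every open pair $\{x,y\}$, with $x$ before $y$, is $L$-linked, by induction on the position of $y$. Adjacent pairs are linked by their edge. Otherwise, Lemma 7 gives a node $w\in P_y\cap L$ such that $\{x,w\}$ is open. Both $x$ and $w$ precede $y$, so they have a linking path in $\mathcal G^m(x,w)\subseteq\mathcal G^m(x,y)$. Appending the edge from $w$ to $y$ links $x$ and $y$. Proposition 1 completes the proof. $\square$

### 3.2 APPROACH WITH HIDDEN VARIABLES

With hidden variables, conditioning on a non-descendant of $y$ can open a path into $y$ through a hidden parent. Algorithm 3 therefore conditions on cores, which contain only ancestors of the nodes that generate them.

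---

**Algorithm 3:** Building a Record With Hidden Variables

**Input:** CI tests over $\mathcal X$ and an integer $r\ge1$

1. Start with all pairs open.
2. **repeat**
3. &emsp;**for** each open pair $\{a,b\}$
4. &emsp;&emsp;Test $a\perp b\mid\mathrm{Core}(W\cup\{a,b\})$ for every $W\subseteq\mathcal X$ with $|W|\le r+1$.
5. &emsp;&emsp;If an independence is found, settle $\{a,b\}$.
6. **until** a full pass settles no pair

---

The algorithm uses $O(N^{r+5})$ tests. Its final record satisfies
$$a\not\perp b\mid\mathrm{Core}(W\cup\{a,b\})\qquad\text{for all open }\{a,b\}\text{ and }|W|\le r+1.\tag{1}$$

A *$p$-sample* contains each node independently with probability $p$. The next lemma is derived from Lemma 4 in the Appendix.

**Lemma 8.** *There is a constant $C\ge5$ such that the following holds for $r\ge Cp^{-2}\ln N$. Let $K$ be a graph with at most $N$ nodes, including distinct nodes $x,y$. Suppose no node $c\ne y$ can be disconnected from $y$ by deleting at most $r$ nodes other than $c,y$. Then, with probability at least $1-N^{-4}$, a $p$-sample contains all inner nodes of some $x$–$y$ path in $K$.*

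**Proposition 2.** *Let $r\ge Cp^{-2}\ln N$ and let $L$ be a $p$-sample of $\mathcal X$. The final record of Algorithm 3 is $L$-complete with probability at least $1-\frac12N^{-2}$.*

*Proof.* Let $D$ be a maximal set of open pairs such that the event
$$\mathcal E=\{L:\text{ every pair in }D\text{ is }L\text{-linked}\}$$
has probability at least $1-|D|N^{-4}$. Call the open pairs outside $D$ *bad*. Since $|D|\le N^2/2$, it suffices to show that there is no bad pair.

Suppose otherwise, and choose a bad pair $\{x,y\}$ for which $A=\mathrm{an}(x,y)$ is minimal under inclusion. Every bad pair $\{a,b\}\subseteq A$ then has $\mathrm{an}(a,b)=A$. Consequently,
$$\text{a node of }A\text{ with no proper descendant in }A\text{ belongs to every bad pair in }A.\tag{2}$$

Write $\mathcal G^m=\mathcal G^m(x,y)$. Define a graph $J$ on $A$ by making $a,b$ adjacent if, for *every* $L\in\mathcal E$, there is an $a$–$b$ path in $\mathcal G^m$ with inner nodes in $\mathcal H\cup L$. This graph is not random. We will prove
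$$\Pr\bigl[J\text{ has an }x\text{–}y\text{ path with all inner nodes in }L\bigr]\ge1-N^{-4}.\tag{3}$$
When this event and $\mathcal E$ both occur, $\{x,y\}$ is $L$-linked. By a union bound, $\{x,y\}$ could then be added to $D$, contradicting maximality.

We have $\Gamma(A)\subseteq J$, since all nodes of $\mathcal G^m$ outside $A$ are hidden. We may therefore assume $x\perp y\mid A$. Moreover,
$$\Gamma(U)\subseteq J\quad\text{if }U\subseteq A\text{ is closed and no bad pair is adjacent in }\mathcal M(U).\tag{4}$$
Indeed, every pair adjacent in $\mathcal M(U)$ is then open and belongs to $D$, so Lemma 6 applies for each $L\in\mathcal E$.

**Case 1: neither of $x,y$ is an ancestor of the other.** By (2), $\{x,y\}$ is the only bad pair in $A$. Let $U$ be minimal among the closed subsets of $A$ that contain $x,y$ and satisfy $x\perp y\mid U$. By (4), $\Gamma(U)\subseteq J$.

Let $W$ consist of the nodes of $U\setminus\{x,y\}$ that are unsupported in $U$. Lemma 5 gives $U\subseteq\mathrm{Core}(W\cup\{x,y\})\subseteq A$. This core separates $x,y$ by Lemma 2(1), so $|W|>r$ by (1).

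For $w\in W$, the set $U\setminus\{w\}$ is closed, and by minimality it does not separate $x,y$. Hence $\mathcal G^m$ has an $x$–$y$ path whose only inner node in $U$ is $w$. Thus $w$ is adjacent to both $x$ and $y$ in $\Gamma(U)\subseteq J$. The sample misses $W$ with probability at most $e^{-pr}\le N^{-4}$, which proves (3).

**Case 2: one of them, say $x$, is an ancestor of the other.** Now $A=\mathrm{an}(y)$, and by (2) every bad pair in $A$ contains $y$. Run the deletion process for $\{x,y\}$ from $A$:
$$A=U_0\supset U_1\supset\dots\supset U_q=\mathrm{Core}(x,y),\qquad U_i=U_{i-1}\setminus\{w_i\}.$$
Each $U_i$ is closed and satisfies $\mathcal G^m(U_i)=\mathcal G^m$. Call $w_i$ *heavy* if it is adjacent to $y$ in $\Gamma(U_{i-1})$, and *light* otherwise. Let $K$ be the subgraph of $J$ induced by $x$, $y$ and the heavy nodes. We show in three steps that $K$ satisfies the hypothesis of Lemma 8.

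*Step 1: if $w_i$ is heavy, then $\{w_i,y\}$ is open.* Otherwise closedness gives $\mathrm{Sep}(w_i,y)\subseteq U_{i-1}\subseteq\mathrm{an}(y)$. Lemma 2(1) then yields $w_i\perp y\mid U_{i-1}$, so $w_i$ is light.

*Step 2: if $w_i$ is light, any two of its neighbors $a,b$ in $\Gamma(U_{i-1})$ are adjacent in $J$.* Let $U=U_i\setminus\{y\}$, which contains $a$ and $b$. This set is closed, because $y$ is not an ancestor of any of its nodes. It contains no bad pair. By (4), it suffices to show that $a,b$ are adjacent in $\Gamma(U)$.

Let $F=\mathrm{An}(y)\setminus\mathrm{An}(U)$. Every node of $F$ has a directed path to $y$ inside $F$. If $w_i$ were in $F$, this path would make it heavy. So $w_i\in\mathrm{An}(U)$ and $F\cap U_{i-1}=\{y\}$.

Take a path $\pi$ from $w_i$ to $a$ in $\mathcal G^m$ with no inner node in $U_{i-1}$. Suppose $\pi$ is not contained in $\mathcal G^m(U)$, and let $uv$ be its first edge outside that graph, with $u$ nearer to $w_i$. Then either $v\in F$, or $u$ and $v$ have a common child in $F$. In both cases $u$ has a neighbor in $F$. Follow $\pi$ to $u$, step into $F$, and continue inside $F$ to $y$. This walk has no inner node in $U_{i-1}$, so $w_i$ is heavy, a contradiction.

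Thus $\pi$ lies in $\mathcal G^m(U)$, and so does the corresponding path to $b$. Joining them at $w_i\notin U$ shows that $a,b$ are adjacent in $\Gamma(U)$.

*Step 3: connectivity of $K$.* Let $c\ne y$ be a node of $K$, and let $W$ be a set of at most $r$ nodes of $K$ other than $c,y$. The pair $\{c,y\}$ is open, either by Step 1 or because $c=x$. By Lemma 5,
$$U_q\cup W\subseteq\mathrm{Core}(W\cup\{x,c,y\})\subseteq A.$$
Hence (1) and Lemma 1 give a $c$–$y$ path $\pi$ in $\mathcal G^m$ with no inner node in $U_q\cup W$. Let $a,b$ be successive nodes of $K$ on $\pi$. All nodes between them are hidden or light. We claim that $a,b$ are adjacent in $J$.

If all these nodes are hidden, then $a,b$ are adjacent in $\Gamma(A)\subseteq J$. Otherwise, let $w_i$ be the light node between them with the largest index.

Suppose $a\notin U_{i-1}$. Then $a=w_j$ is heavy, with $j<i$. Moving from $a$ towards $b$, let $w_l$ be the first node in $U_j$. It is reached no later than $w_i$, so it is light, and $l>j$. Follow $\pi$ from $w_l$ back to $a$, and then follow the path to $y$ that makes $a$ heavy. This walk has no inner node in $U_j$, and $U_j\supseteq U_{l-1}$. So $w_l$ is heavy, a contradiction.

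Therefore $a\in U_{i-1}$, and likewise $b\in U_{i-1}$. By the choice of $i$, the only node of $U_{i-1}$ between them is $w_i$. Both are thus neighbors of $w_i$ in $\Gamma(U_{i-1})$, and Step 2 proves the claim.

The nodes of $K$ on $\pi$ therefore form a $c$–$y$ path in $K$ that avoids $W$. Lemma 8 gives (3). $\square$

**Theorem 2.** *Let $r=\lceil4C\delta^{-2}\ln N\rceil$. For every DAG with any number of hidden variables and a uniformly random ordering, Algorithm 3 followed by Algorithm 1 solves Problem 1 with probability at least $1-N^{-2}$, using $N^{O(\delta^{-2}\log N)}$ tests.*

*Proof.* Let $f(j)$ be the probability that the record is not $L$-complete when $L$ is a uniformly random set of size $j$. This function is non-increasing. Put $p=\delta/2$ and $k=\lceil\delta N\rceil$. By Markov's inequality, a $p$-sample has size at most $k$ with probability at least $1/2$. Proposition 2 therefore gives $\frac12f(k)\le\frac12N^{-2}$. Now apply Proposition 1. $\square$

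In both theorems, the running time and the number of tests are at most $N^{O(1)}\sum_{j\le r+1}\binom Nj$. This is $2^{o(N)}$ whenever $r=o(N)$. To escape the exponential cost, it is therefore enough to leave out $\omega(\log N)$ variables when there are no hidden variables, and $\omega(\sqrt{N\log N})$ variables in general.

### 3.3 ONLINE APPROACH

Suppose a variable can be tested only after it arrives. The future variables are then hidden, so Theorem 2 is needed even if the full network has no hidden variables.

**Corollary 1.** *Let the variables of any network arrive in uniformly random order. After $t\ge2$ arrivals, the PAG of the first $\lfloor(1-\delta)t\rfloor$ variables can be computed with $t^{O(\delta^{-2}\log t)}$ tests on the arrived variables. For each $t_0\ge2$, all outputs at times $t>t_0$ are correct with probability at least $1-1/t_0$.*

*Proof.* Given the set of the first $t$ variables, their order is uniform. Apply Theorem 2 to this set, treating all other variables as hidden, and sum the error bounds $t^{-2}$. $\square$

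## 4 LOWER BOUNDS

Both lower bounds hide independencies in a dense graph, as do those of Mokhtarian et al. (2021) and Zhang et al. (2024). Here we hide so many that one is likely to survive the omission of $\delta N$ variables. A *learner* is a randomized algorithm that makes at most $Q$ tests and is correct with probability at least $2/3$ on every network under consideration. It only has to report the adjacencies of $\mathcal M(O)$, where $O$ is the set of the first $\lfloor(1-\delta)N\rfloor$ variables.

**Theorem 3.** *Let $\mathcal H=\emptyset$, and allow the learner to choose the ordering after seeing all its test results. For fixed $0<\delta<1$, we have $Q\ge N^{(1-o(1))\lambda^{-1}\ln N}$, where $\lambda=\ln\frac1{1-\delta}$. Uniformly for $N^{-1/3}\le\delta\le1/2$, we have $Q\ge N^{\Omega(\delta^{-1}\log N)}$.*

*Proof.* Let $s=\lfloor\gamma\lambda^{-1}\ln N\rfloor$ and $m=\lfloor N/(2s)\rfloor$. For the first claim $\gamma\in(0,1)$ is any constant, and for the second $\gamma=1/2$.

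Take a uniformly random permutation of $\mathcal X$. Split its first $ms$ nodes into consecutive layers $B_1,\dots,B_m$ of size $s$, and let $T$ be the rest. Draw an edge from $u$ to a later node $v$ if $v\in T$, or if their layers are equal or consecutive. Parents of a node in a layer are already adjacent to each other. So, by Lemma 1, $B_j$ separates every node in an earlier layer from every node in a later layer.

*Independencies are hard to find.* Suppose $a\perp b\mid Z$ with $a,b\notin Z$. Then $a,b$ lie in non-consecutive layers. The set $Z$ avoids $T$, whose nodes are common children of $a$ and $b$. It also contains a whole layer, since otherwise a directed path between $a$ and $b$ is active. For a fixed $Z$ of size $z$, the probability of both conditions is at most
$$2^{-z}\cdot m\,\frac{\binom zs}{\binom{ms}s}\le m^{1-s}.$$

*Some independence survives.* Fix a set $O$ of size $\lfloor(1-\delta)N\rfloor$. The number of layers contained in $O$ has mean
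$$\mu\ge m(1-\delta-s/N)^s\ge(1-o(1))\,mN^{-\gamma},$$
since $s^2=o(N)$. In both regimes $\mu\to\infty$. The events $B_j\subseteq O$ are pairwise negatively correlated, so the variance is at most $\mu$. By Chebyshev's inequality, $O$ contains three layers with probability $1-o(1)$. In that case $\mathcal M(O)$ is not complete.

Fix the learner's coins and run it on a complete DAG, where every test reports dependence. This determines its tests and its set $O$. For at least $2/3$ of the coin outcomes, it reports a complete graph. On the random instance, the run is identical except with probability $Qm^{1-s}$, and that report is wrong except with probability $o(1)$. Hence
$$\tfrac13\ge\tfrac23-Qm^{1-s}-o(1),$$
so $Q\ge m^{s-1}/4$ for large $N$. For fixed $\delta$ we have $m=N^{1-o(1)}$, and we let $\gamma$ tend to $1$. In the second regime, $m\ge\sqrt N$ and $\lambda\le2\delta$. $\square$

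Theorems 1 and 3 give the first two rows of Table 1. The next construction is modeled on two cliques joined by a matching, the standard example for the factor $p^2$ in vertex sampling (Censor-Hillel et al., 2017).

**Theorem 4.** *Allow hidden variables, and let the ordering be uniformly random and known to the learner. Uniformly for $N^{-1/3}\le\delta\le1/2$, we have $Q\ge N^{\Omega(\delta^{-2}\log N)}$.*

*Proof.* Let $n=\lfloor N/3\rfloor$ and $s=\lfloor\ln N/(8\delta^2)\rfloor$. The observed nodes are $c_j,w_j$ for $j\le n$, and $y_i$ for $i\le N-2n$. All graphs below contain the edges $c_j\to w_j$, a hidden parent $h$ of all $c_j$, and a hidden parent $g$ of all $y_i$.

In the reference graph $\mathcal G_0$, every $c_j$ and every $w_j$ is a parent of every $y_i$. For the random graph $\mathcal G_1$, independently for each $i$, let $S_i$ be the set of values of $s$ independent uniform draws from $\{1,\dots,n\}$. For $j\in S_i$, add $w_j\to y_i$. For $j\notin S_i$, add two *private* hidden nodes, one with children $c_j,y_i$ and one with children $w_j,y_i$.

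*The graphs are hard to distinguish.* Consider a test of $a,b$ given $Z$, with $a,b\notin Z$. Let $I(Z)$ be the set of indices $j$ such that $c_j\in Z$ or $w_j\in Z$. We claim that both graphs give the same answer unless $I(Z)=S_i$ for some $i$.

If the test involves no $y_i$, then every trail through a node $y_i$ or one of its hidden parents is blocked. The remaining trails are the same in both graphs.

Otherwise, let $y_i\in Z\cup\{a,b\}$. In the moral graph of the test, $y_i$ and its parents form a clique. To prove dependence, it suffices to connect each of $a,b$ other than $y_i$ to a parent of $y_i$ while avoiding $Z$. Such a node is itself a parent of $y_i$ or shares a hidden parent with it, except for a node $c_j$ with $j\in S_i$ in $\mathcal G_1$. For this node, choose an index $l$ on which $I(Z)$ and $S_i$ differ.

- If $l\in S_i\setminus I(Z)$, use the walk $c_j,h,c_l,w_l$.
- If $l\in I(Z)\setminus S_i$, then $c_l\in\mathrm{An}(Z)$. So $h$ is adjacent in the moral graph to the private parent of $c_l$ and $y_i$, and $c_j$ reaches that parent through $h$.

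Both graphs thus report dependence, which proves the claim. Since $s/n\le N^{-1/4}$ for large $N$, a fixed test distinguishes them with probability at most $N(s/n)^s\le N^{1-s/4}$.

*Their structures over $O$ differ.* With probability $1-o(1)$ over the ordering:

- at most $2\delta^2n$ indices $j$ have both $c_j,w_j\notin O$;
- at least $n/5$ indices $j$ have both $c_j,w_j\in O$;
- at least $n/3$ nodes $y_i$ lie in $O$.

This follows from Chebyshev's inequality, since each count is a sum of pairwise negatively correlated indicators whose mean tends to infinity.

Fix such an $O$. Call $y_i\in O$ *good* if its first draw $j$ has $c_j,w_j\in O$, and every draw $l$ has $c_l\in O$ or $w_l\in O$. These events are independent, and each has probability at least
$$\tfrac15(1-2\delta^2)^s\ge\tfrac15e^{-4\delta^2s}\ge\tfrac15N^{-1/2}.$$
So a good $y_i$ exists with probability $1-o(1)$. Let $j$ be its first draw.

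The observed proper ancestors of $y_i$ are the nodes $c_l,w_l$ with $l\in S_i$. In $\mathcal G_1^m(c_j,y_i)$, a path from $c_j$ can enter the clique formed by $y_i$ and its parents only by going from some $c_l$ to $w_l$, either directly or through private parents of $w_l$. One of $c_l,w_l$ is then an inner node in $O$; for $l=j$, this is $w_j$. Hence $O\cap\mathrm{an}(y_i)$ separates $c_j$ and $y_i$ in $\mathcal G_1$, whereas they are adjacent in $\mathcal G_0$.

Comparing the runs on $\mathcal G_0$ and $\mathcal G_1$, with the same ordering and coins, gives $\frac13\ge\frac23-QN^{1-s/4}-o(1)$. The bound follows. $\square$

## 5 CONCLUSION

For every faithful network, the exact structure over any fixed fraction of the variables below one, chosen at random, can be learned with quasi-polynomially many CI tests. Only the last insertions force an exponential cost. When a $\delta$-fraction is left out, the optimal exponent is $\Theta(\delta^{-1}\log N)$ without hidden variables and $\Theta(\delta^{-2}\log N)$ with them. In the first setting and for fixed $\delta$, optimizing the ordering cannot improve even the leading constant of the worst-case exponent.

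These results assume exact CI tests and no selection bias, and they make no claim about sample complexity. Two questions remain open. The first is whether the lag in Corollary 1 can be removed for $t\le(1-\delta)N$. The second is whether, with hidden variables, an adaptive ordering can reduce the factor $\delta^{-2}$ towards the $\delta^{-1}$ of Theorem 3.

## A APPENDIX

*Proof of Lemma 8.* Take $C=\max\{7\beta,5\}$. If $x$ is adjacent to $y$, there is nothing to prove. Otherwise $x$ has more than $r$ neighbors, and in particular $r<N$.

Take $m=4N^4$ disjoint copies of $K-y$ and a clique $T$ of $r+1$ new nodes. Connect every node of $T$ to every copy of every neighbor of $y$. After any $r$ or fewer deletions, some node of $T$ remains, and by hypothesis every remaining node can reach $T$. This graph is therefore $(r+1)$-vertex-connected. It has at most $mN\le N^7$ nodes, so Lemma 4 applies. With probability at least $\frac12-e^{-pr}\ge\frac14$, its $p$-sample is connected and meets $T$.

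Let $f$ be the probability that some sampled node of $K-y$ has no path to $y$ whose inner nodes are all sampled. On the event above, this failure occurs in none of the $m$ independent copies. Hence $(1-f)^m\ge\frac14$, which gives $f\le(\ln4)/m\le\frac12N^{-4}$.

Finally, $x$ has no sampled neighbor with probability at most $e^{-pr}\le N^{-5}\le\frac12N^{-4}$. If neither failure occurs, $x$ reaches $y$ through sampled nodes. $\square$
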